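# Faster Dimension Reduction Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast Johnson–Lindenstrauss transform (FJLT) of Ailon and Chazelle reduces the dimension of a set of vectors quickly, but it needs random bits and may fail. Known deterministic methods are much slower. We close this gap for Euclidean targets. Given $n\ge d$ vectors in $\mathbb R^d$, a deterministic algorithm finds a linear map into $k=O(\varepsilon^{-2}\log n)$ dimensions that preserves their lengths up to a factor $1\pm\varepsilon$. It takes $O(nd\log k)$ operations on a real RAM, and the map can be applied to any vector in $O(d\log k)$ operations, for every $k<d$. The best earlier deterministic bound we know for dense input is $O(nd\,\varepsilon^{-1}\log n)$. As with any deterministic method, the map depends on the given vectors.

## 1. INTRODUCTION

Many algorithms begin by replacing long vectors with short ones of nearly the same geometry. The usual tool is a random matrix. Some randomness is unavoidable if the matrix is chosen before the data, since the data could lie in its kernel. Often, however, the data is already at hand, and we may look at it instead of tossing coins.

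Until now this has been expensive. The fastest random maps use Fourier-like transforms, while the known deterministic algorithms build a matrix entry by entry and pay for each entry once per data vector. We show that a fast transform can be fitted to the data within a constant factor of the time needed to apply it to that data.

### 1.1. Earlier work on speed and on certainty

We use the following notation.

- $X\subset\mathbb R^d$ is the input, a set of $n\ge2$ vectors.
- $\varepsilon\in(0,1)$ is the allowed relative error in length.
- $k$ is the target dimension.

Johnson and Lindenstrauss [17] showed that $k=O(\varepsilon^{-2}\log n)$ suffices. This is optimal unless $\varepsilon$ is extremely small [20]. The remaining range was recently settled by Jain [15], and we do not pursue that refinement.

For Euclidean targets and $n\ge d$, the FJLT Lemma of Ailon and Chazelle [1] gives a random map that succeeds with probability $2/3$ and costs $O(d\log d+\varepsilon^{-2}\log^3n)$ per vector. Ailon and Liberty [2] reached $O(d\log k)$ for $k\le d^{1/2-\gamma}$, with $\gamma>0$ fixed. Jain, Pillai, Sah, Sawhney and Smith [16] obtained
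$$O\big(d\log d+\min\{d\log n,\ \varepsilon^{-2}\log^2n\,(\log\log n)^2\log^3d\}\big).$$
See [6, 7, 10] for related refinements. Restricted isometries give time $O(d\log d)$ for all $n$, at the price of extra logarithmic factors in $k$ [3, 19].

Deterministic algorithms go back to Sivakumar [23] and to Engebretsen, Indyk and O'Donnell [9], whose running time is $nd(\log n+1/\varepsilon)^{O(1)}$. Trying all seeds of the generator of Kane, Meka and Nelson [18] is far slower. The closest work to ours is by Dadush, Guzmán and Olver [8]. If the input has $z=\Omega(d^2)$ nonzero entries, they find a sparse embedding in time $O(z\,\varepsilon^{-1}\log n)$.

On dense input with $n\ge d$, we lower the cost per entry from $\varepsilon^{-1}\log n$ to its logarithm. The bound is also no larger than any of the randomized bounds stated above. On sparse input, [8] can still be faster. We do not treat the $\ell_1$ target of [1].

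### 1.2. The greedy densification technique

If the mass of a vector is evenly distributed, we can halve its dimension by adding coordinates in pairs with suitable signs. The method of conditional expectations [21] finds these signs in constant time per entry. The difficulty is to distribute the mass first. In the FJLT, every sign affects all $d$ outputs, so choosing signs one at a time costs $d^2$ per vector.

We arrange for each choice to be local, in one of two ways.

- Most signs act within cells of constant size, where we try all possibilities.
- The others act within segments of length at most about $\log n$. After rounding, a segment has fewer than $n$ possible contents, so vectors can share the work through a table.

These choices only have to protect the flat part of each vector. The concentrated part is handled by two uncertainty principles that hold for every choice of signs, one within segments and one across them.

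Several ingredients are borrowed. Splitting off large coordinates follows [3, 19], and tracking a higher norm through repeated transforms follows [2]. Local rotations are used for dimension reduction in [16], and gradual reduction in [18]. Spreading vectors scale by scale with expanders comes from [11, 14]. The rounding argument in Lemma 1 is Maurey's empirical method, as used in [22]. The table is the Four Russians device [5].

## 2. THE DETAILS OF THE GREEDY FJLT

We work on a real RAM. Arithmetic, square roots, comparisons and operations on $O(\log nd)$-bit addresses have unit cost. Scalars that do not depend on the data, such as powers and logarithms of the parameters, are taken as given. All implied constants are absolute. They are very large, and we have not tried to reduce them.

### 2.1. Building Φ

Write $\|\cdot\|$ for the Euclidean norm, $H_r$ for the normalized Walsh–Hadamard matrix of order $r$, and $J$ for the matrix that replaces every coordinate by the average. The letter $D$ denotes a diagonal sign matrix, chosen anew for each factor of the construction.

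Put $L=\lceil\ln n\rceil$. Let $k$ be the least power of two with $k\ge C\varepsilon^{-2}L$, for a large constant $C$. We may assume that $k<d$ and, after padding with zeros, that $d$ is a power of two.

We need two objects that do not depend on the data. For $a\ge1$, let $\Sigma_a$ be the set of vectors in the unit ball of $\mathbb R^B$ with at most $B/a$ nonzero entries. Define
$$\Gamma_a(U)=\max_{x,y\in\Sigma_a}|\langle y,Ux\rangle|.$$

**Lemma 1.** *Let $B$ be a power of two and let $a$ exceed an absolute constant. In time $2^{O(B)}$ one can find an orthogonal $B\times B$ matrix $U$ with $\Gamma_a(U)\le a^{-1/50}$ that can be applied in $O(B\log 2B)$ operations.*

The second object is an expander. There is a constant power of two $b\ge11^{100}$ with the following property. For every power of two $m\ge b$, one can list in time $O(m)$ a $b$-regular bipartite multigraph with $m$ edges whose normalized biadjacency matrix $Q$ satisfies
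$$\|Q-J\|_{50\to50}\le10^{-16}.\tag{1}$$

To see this, start from the 8-regular Margulis–Gabber–Galil graph on $\mathbb Z_t^2$. For every $t$, its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [13, Theorem 8.2]. Take its $r$th power and set $b=2\cdot8^r$. If $m/b$ is a square, double every edge. Otherwise tensor with the $2\times2$ all-ones matrix. Interpolation between $\ell_2$ and $\ell_\infty$ bounds the norm in (1) by $2(5\sqrt2/8)^{r/25}$, so a constant $r$ suffices.

We now define a *halving map* from $\mathbb R^m$ to $\mathbb R^{m/2}$, for a power of two $m\ge2k$. Put $g=m/L$. By our choice of $C$, we may assume that $g$ exceeds any required constant. Let $B$ be the largest power of two not exceeding $\max\{1,L/\ln g\}$, and cut the coordinates into $N=m/B$ *segments* of length $B$. Then
$$g\le N\le2g\ln g.$$

A *layer* applies a matrix $D$ and then a Walsh–Hadamard transform on each cell of a partition of the coordinates. The cells have a common size, which is a power of two no larger than $b$. The halving map has four kinds of factors.

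- $Y=(I_N\otimes U)D$ acts on each segment. Here $U$ comes from Lemma 1 with $a=N^{1/10}$.
- $F$ acts across segments. Write the segment number in base $b$, allowing a smaller base for the last digit. For each digit apply one layer, whose cells consist of coordinates differing only in that digit.
- $E$ identifies the coordinates with the edges of the expander. It consists of $\lceil\log_2g\rceil$ pairs of layers. In each pair the cells are first the stars of the left vertices, then the stars of the right vertices.
- $P$ maps $y$ to $(y_{2i-1}+\sigma_iy_{2i})_{i\le m/2}$, where $\sigma_i=\pm1$.

A *round* is an orthogonal matrix $R=EY'FY$, where $Y'$ is a second factor of type $Y$. The halving map is
$$\Psi=PR_{300}\cdots R_1.$$

Finally, $\Phi$ is a sequence of steps $j=\log_2(d/k),\dots,1$. Step $j$ cuts a vector of dimension $2^jk$ into chunks of length $m_j$ and applies a separate halving map to each chunk. Here $m_j$ is the largest power of two not exceeding $k\min\{2^j,2j^4\}$. Only the signs remain to be chosen.

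**The Greedy FJLT Lemma.** *Given a set $X$ of $n\ge2$ vectors in $\mathbb R^d$ and $\varepsilon\in(0,1)$, a deterministic algorithm chooses the signs of $\Phi:\mathbb R^d\to\mathbb R^k$, where $k=O(\varepsilon^{-2}\log n)$, so that:*

1. *For every $x\in X$, $\ (1-\varepsilon)\|x\|\le\|\Phi x\|\le(1+\varepsilon)\|x\|$.*
2. *$\Phi$ can be applied to any vector in $O(d\log(k+\log d))$ operations.*

*The algorithm takes $O(nd\log(k+\log d))$ operations. If $n\ge d$, the two bounds are $O(d\log k)$ and $O(nd\log k)$.*

*Remark.* For $n\ge d$, random signs also work with high probability. See Section 3.2.

### 2.2. Why Φ works

All data-dependent signs are chosen by the same rule.

**Lemma 2.** *For each of at most $2n$ indices $x$, let $\varphi_{x,1},\varphi_{x,2},\dots$ be finitely many positive functions on a finite set. Choosing $\sigma_1,\sigma_2,\dots$ greedily ensures that, for all $x$,*
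$$\prod_j\varphi_{x,j}(\sigma_j)\le e^{2L}\prod_j\mathbb E\varphi_{x,j},\tag{2}$$
*where the expectations are over a uniform argument.*

*Proof.* Start with weights $w_x=1$. At step $j$, choose $\sigma_j$ to minimize $\sum_xw_x\varphi_{x,j}(\sigma_j)/\mathbb E\varphi_{x,j}$, and take the summands as the new weights. The minimum is at most the average, so the total weight never increases. Each final weight is therefore at most $2n\le e^{2L}$. ∎

**Flatness.** For $x\in\mathbb R^m$, define the norm
$$\kappa(x)=m^{0.49}\|x\|_{100}=\sqrt m\,\Big(\frac1m\sum_i|x_i|^{100}\Big)^{1/100}\le\sqrt m\,\|x\|_\infty.$$
Fix the constants
$$T=10^5,\qquad\delta=10^{-8},\qquad A=4b^{50}\delta^{-100},\qquad C_0=10^7.$$

Suppose we know that $\kappa(x)\le K$. Equivalently, $\sum_i|x_i|^{100}\le S$, where $S=K^{100}m^{-49}$. We *prune* $x$ to $\bar x$ by zeroing the coordinates with $|x_i|^{100}>S/(AL)$. There are fewer than $AL$ of them, so Hölder's inequality gives
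$$\|x-\bar x\|\le(A/g)^{0.49}K,\qquad\|\bar x\|_\infty\le Kg^{0.01}/\sqrt m.\tag{3}$$

Given a layer, let $x^*$ be obtained by replacing each coordinate of $x$ with the root mean square of its cell. The map $x\mapsto\kappa(x^*)$ is a norm, and $\kappa(x^*)\le\kappa(x)$ by Jensen's inequality.

**Lemma 3.** *Suppose we have at most $2n$ vectors $x$, each with a bound $K\ge\kappa(x)$. In time $O(nm)$ we can choose the signs of a layer $\Lambda$ so that all the vectors $y=\Lambda\bar x$ satisfy whichever one of the following we prescribe:*

*(a) $\kappa(y)\le10.1\,\kappa(x^*)+\delta K\le11K$.*

*(b) $y=y'+y''$, where $|y'_i|\le Tx_i^*$ for all $i$ and $\kappa(y'')\le0.003K$.*

*Proof.* Let $y''$ consist of the coordinates of $y$ with $|y_i|>Tx^*_i$. Put $z=y$ for (a) and $z=y''$ for (b).

The sum of $|z_i|^{100}$ over cell $j$ depends only on the signs in that cell. It is at most the 100th power of the Euclidean norm of $\bar x$ on the cell, hence at most $b^{50}S/(AL)$. Divide the sum by this last bound to get $f_{x,j}\in[0,1]$, and apply Lemma 2 with $\varphi=1+f$. Since $2^f\le1+f\le e^f$,
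$$\sum_jf_{x,j}\le2\sum_j\mathbb Ef_{x,j}+4L.$$
In other words,
$$\|z\|_{100}^{100}\le2\,\mathbb E\|z\|_{100}^{100}+\delta^{100}S.\tag{4}$$

For uniform signs, Khintchine's inequality gives $\mathbb E|y_i|^p\le(\sqrt p\,x_i^*)^p$. Taking $p=100$ in (4) proves (a). For (b), use $p=200$:
$$\mathbb E|y''_i|^{100}\le\frac{\mathbb E|y_i|^{200}}{(Tx_i^*)^{100}}\le(0.002\,x_i^*)^{100}.$$
(Cells with $x_i^*=0$ contribute nothing.) Each cell has at most $2^b=O(1)$ sign patterns, which gives the time bound. ∎

The next lemma carries flat vectors through the factors of a round.

**Lemma 4.** *Suppose we have at most $2n$ vectors $x$, each with a bound $K\ge\max\{1,\kappa(x)\}$. Let $Z$ be $F$, $E$ or $Y$. In time $O(nm\log m)$ we can choose the signs of $Z$ and compute vectors $x'$ with*
$$\|Zx-x'\|\le g^{-0.46}K.$$
*For $F$ and $Y$, they satisfy $\kappa(x')\le g^{0.02}K$. For $E$, we require $K\le g$ and $\|x\|\le3$, and they satisfy $\kappa(x')\le C_0$.*

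*Proof.* All factors are orthogonal, so errors made at different stages simply add.

*The factor $F$.* Apply Lemma 3(a) at each layer. The bound on $\kappa$ grows by a total factor
$$11^{\lceil\log_bN\rceil}\le11N^{0.01}\le g^{0.02}.$$
By (3), the pruning errors sum to $O(g^{-0.47}K)$.

*The factor $E$.* Consider one pair of layers. Apply Lemma 3(b) to the first, obtaining $y=y'+y''$ with $\kappa(y)\le(T+1)K$. Write $y^\circ$ for the analogue of $y^*$ formed with the right stars.

Let $\mu_v$ be the mean of $x_i^2$ over the left star of $v$, and let $|\cdot|_{50}$ be the $\ell_{50}$ norm for the uniform probability measure. Then $m|\mu|_{50}\le K^2$, and every entry of $mJ\mu$ equals $\|x\|^2\le9$. The mean of $(y'_i)^2$ over the right star of $w$ is at most $T^2(Q\mu)_w$. By (1),
$$\kappa((y')^\circ)^2\le T^2m|Q\mu|_{50}\le T^2(9+10^{-16}K^2).$$
Hence $\kappa(y^\circ)\le3T+0.004K$. Lemma 3(a), applied to the second layer, gives a vector whose flatness is at most
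$$10.1(3T+0.004K)+\delta(T+1)K\le31T+K/2.$$

Pruning never increases the Euclidean norm, so we may repeat the argument. After $\lceil\log_2g\rceil$ pairs the bound is at most $62T+1\le C_0$. The pruning errors sum to $O(Kg^{-0.49}\log g)$.

*The factor $Y$.* Put $\tau=Kg^{0.01}/\sqrt m$. Round each coordinate of $\bar x/\tau\in[-1,1]^m$ toward zero, to a multiple of $1/\lceil\sqrt g\rceil$. The resulting vector $p$ satisfies $\|\bar x-\tau p\|\le\tau\sqrt L$.

Let $s_\lambda$ be the coordinatewise soft threshold $t\mapsto\operatorname{sgn}(t)(|t|-\lambda)_+$, and take $\lambda=2\sqrt{\ln g}$. For a segment $p_j$ and signs $\sigma\in\{\pm1\}^B$, set
$$y=U\operatorname{diag}(\sigma)p_j,\qquad f=\tfrac14\|s_\lambda(y)\|^2\in[0,B].$$

For uniform $\sigma$ and every $w$, we have $\mathbb Ee^{\langle w,y\rangle}\le e^{\|w\|^2/2}$. Take $w=\gamma/\sqrt2$, where $\gamma$ is a standard Gaussian vector on a coordinate set $I$, and average over $\gamma$. This gives $\mathbb Ee^{\|y_I\|^2/4}\le2^{|I|/2}$.

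For the particular set $I=\{i:|y_i|>\lambda\}$, we have $4f\le\|y_I\|^2-\lambda^2|I|$. Summing over all possible $I$,
$$\mathbb Ee^f\le\sum_I\big(\sqrt2\,e^{-\lambda^2/4}\big)^{|I|}=(1+\sqrt2/g)^B.$$

Apply Lemma 2 to the segments with $\varphi=(1+f/B)^B$, which lies between $2^f$ and $e^f$. We obtain
$$\tfrac14\|s_\lambda(Yp)\|^2\le(2+\sqrt2)L/\ln2\le9L.$$
Set $x'=\tau(Yp-s_\lambda(Yp))$. Then $\kappa(x')\le\lambda g^{0.01}K\le g^{0.02}K$, and
$$\|Yx-x'\|\le\|x-\bar x\|+7\tau\sqrt L=O(g^{-0.49}K).$$

It remains to make the greedy choices quickly. If $B=1$, there are only two options per segment. Otherwise $g^B\le e^L=O(n)$.

The value of $\varphi$ depends only on the pair $(p_j,\sigma)$. There are at most $(4\lceil\sqrt g\rceil+2)^B\le g^{0.6B}$ such pairs, so we can tabulate $\varphi/\mathbb E\varphi$ in time $O(n)$. For each segment we then do the following.

1. Round it in every vector by binary search, in time $O(nB\log g)$.
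2. Add together the weights of vectors with the same rounded segment.
3. Scan the table to find the best $\sigma$, and update the weights.

The last two steps take time $O(n)$. Finding $U$ takes $2^{O(B)}=O(n)$ operations, since $g$ is large. Applying $Y$ to all the vectors takes $O(nm\log2B)$. ∎

Next we show that a round flattens all but a small part of an arbitrary vector.

**Lemma 5.** *Suppose we have at most $n$ vectors $u$ with $\kappa(u)\le2C_0$ and $\|u\|\le2$, and at most $n$ vectors $v$ with $\|v\|\le1$. In time $O(nm\log m)$ we can choose the signs of a round $R$ and compute vectors $u',v'$ with*
$$\kappa(u'),\kappa(v')\le C_0,\qquad\|Ru-u'\|\le g^{-1/3},\qquad\|Rv-v'\|\le g^{-0.001}.$$

*Proof.* We apply Lemma 4 to $Y,F,Y',E$ in turn. Each time, the list contains one vector for every $u$ and one for every $v$.

A vector $u$ is simply carried through. Its flatness stays $O(g^{0.06})$, so its total error is $O(g^{-0.4})$. In particular, its norm on entering $E$ is at most 3.

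To treat $v$, call a segment of a vector *heavy* if its squared norm exceeds $N^{-0.4}$. A vector in the unit ball has fewer than $N^{0.4}$ heavy segments. Put $K_0=N^{0.35}$. The following two facts hold for every choice of signs.

*(i) Suppose $\|z\|\le1$ and $z$ has no heavy segment. Then $z=z^\flat+z^\sharp$, independently of the signs, where $\kappa(z^\flat)\le K_0$ and $Yz^\sharp$ is within $N^{-0.002}$ of a vector of flatness at most $K_0$.*

In segment $j$, let $z^\sharp$ consist of the coordinates of modulus greater than $\sqrt{a/B}\,\|z_j\|$. There are fewer than $B/a$ of them. Any vector whose coordinates stay below these thresholds has flatness at most $\sqrt{aN}\,N^{-0.2}=K_0$. In each segment, $Yz^\sharp$ also has fewer than $B/a$ coordinates above the threshold. By Lemma 1, their norm is at most $a^{-1/50}\|z_j\|$. Removing them proves (i).

*(ii) Suppose $\|z\|\le1$ and $z$ is supported on at most $N^{0.4}$ segments. Then the heavy segments of $Fz$ have total norm at most $N^{-0.1}$.*

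Each digit is transformed exactly once. Thus $F$ is a direct sum, over the $B$ positions within a segment, of $N\times N$ matrices with entries $\pm N^{-1/2}$. A submatrix of one of these with at most $N^{0.4}$ rows and columns has norm at most $N^{-0.1}$. This proves (ii).

Now write $v=h+z$, where $h$ consists of the heavy segments, and proceed as follows.

1. Carry $z^\flat$ through $Y$. Add the flat approximation of $Yz^\sharp$ given by (i).
2. Carry the sum through $F$.
3. Since $Yh$ occupies the same segments as $h$, fact (ii) lets us discard the heavy segments of $FYh$. Call the remainder $w$.
4. Add $w^\flat$ to the carried vector and carry it through $Y'$. Add the flat approximation of $Y'w^\sharp$.
5. Carry the result through $E$.

On entering each factor, the carried vector has flatness at most $4g^{0.06}K_0\le g^{0.42}$. The total error is at most
$$4g^{-0.04}+2N^{-0.002}+N^{-0.1}\le g^{-0.001}.$$
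The error made before $E$ obeys the same bound, so the norm condition for $E$ holds. ∎

**Lemma 6.** *Given at most $n$ vectors $x\in\mathbb R^m$, we can choose the signs of $\Psi$ in time $O(nm\log m)$ so that each of them satisfies*
$$\big|\,\|\Psi x\|^2-\|x\|^2\big|=O\big(\sqrt{L/m}\big)\|x\|^2.$$

*Proof.* Discard zero vectors and normalize the rest. We maintain decompositions
$$R_t\cdots R_1x=u_t+v_t,\qquad\kappa(u_t)\le2C_0,\quad\|v_t\|\le1,$$
starting from $u_0=0$ and $v_0=x$. Note that $\|u_t\|\le2$.

Apply Lemma 5 to $u_t$ and $v_t/\|v_t\|$, reading $0/0$ as $0$, and set $u_{t+1}=u'+\|v_t\|v'$. Then $\kappa(u_{t+1})\le2C_0$ and
$$\|v_{t+1}\|\le g^{-1/3}+g^{-0.001}\|v_t\|.$$
After 300 rounds, the transformed vector is $y=u+v$ with
$$\|u\|_4^4\le\kappa(u)^4/m=O(1/m),\qquad\|v\|^2\le g^{-1/2}.$$

Put $c_i=y_{2i-1}y_{2i}$, so that $\|Py\|^2=1+2\sum_i\sigma_ic_i$. Let $\alpha_i$ and $\beta_i$ be the squared norms of $u$ and $v$ on the $i$th pair. Then $|c_i|\le2\max\{\alpha_i,\beta_i\}$. With $\theta=(Lm)^{-1/2}$,
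$$\sum_i\min\{c_i^2,\theta|c_i|\}\le4\sum_i\alpha_i^2+2\theta\sum_i\beta_i=O(1/m).$$
So the pairs with $|c_i|>\theta$ contribute $O(\sqrt{L/m})$, whatever their signs.

Set $t_i=c_i/\theta$ if $|c_i|\le\theta$, and $t_i=0$ otherwise. Then $\sum_it_i^2=O(L)$. Apply Lemma 2 with two indices for each vector, using the functions $1\pm\sigma_it_i/2$, which have mean 1. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\Big|\sum_i\sigma_it_i\Big|\le4L+\tfrac12\sum_it_i^2=O(L).$$
Multiplying by $\theta$ completes the proof. ∎

**Distortion.** Process the steps of $\Phi$ in order, applying Lemma 6 to each chunk of the current images of $X$. Squared norms add over chunks. Step $j$ therefore changes each squared norm by a relative amount
$$O\big(\sqrt{L/m_j}\big)=O\big(\varepsilon C^{-1/2}(2^{-j/2}+j^{-2})\big).$$
For large $C$ these amounts sum to at most $\varepsilon/2$. This gives part 1.

**Running time.** A halving map takes $O(m\log m)$ operations to apply and $O(nm\log m)$ to construct. Applying $\Phi$ costs
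$$\sum_jO(2^jk\log m_j)=O(d\log(k+\log d)),$$
and constructing it costs $n$ times as much. If $n\ge d$, then $k\ge\ln d$. The Greedy FJLT Lemma follows once we prove Lemma 1.

**Proof of Lemma 1.** If $a>B^{0.6}$, take $U=H_B$. Then $\Gamma_a(U)\le\sqrt B/a\le a^{-1/6}$.

Otherwise, put $a'=a^{1.1}$ and let $U'$ be the matrix obtained recursively for $a'$. We construct a matrix $M$ and show that
$$U=M^{\mathsf T}D'U'DM$$
works for some sign matrices $D,D'$.

*The matrix $M$.* We want an orthogonal matrix such that, with $G=(M_{ij}^2)$,
$$\max_{i,j}G_{ij}\le a^{-1.3},\qquad\|G-J\|_{2\to2}\le a^{-1/2}.\tag{5}$$
Let $r$ be the least power of two with $r\ge2a\ln(4B)$. If $r^2>B$, take $M=H_B$.

Otherwise, choose distinct elements $t_1,\dots,t_r$ of the binary vector space of size $B/r$ on which every nontrivial character has average at most $a^{-1/2}$ in modulus. A random subset works, as in [4]: by Hoeffding's inequality for sampling without replacement [12], each character fails with probability at most $2e^{-r/(2a)}\le1/(2B)$. We find such a subset by exhaustive search.

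Let $\Pi$ permute the coordinates by $(v,c)\mapsto(v+t_c,c)$, and put
$$M=(I\otimes H_r)\,\Pi\,(I\otimes H_r).$$
Because the $t_c$ are distinct, every entry of $M$ is $0$ or $\pm1/r$. Moreover, $G$ is the tensor product of the normalized Cayley adjacency matrix with the $r\times r$ averaging matrix. Thus (5) holds. In both cases, $M$ and $M^{\mathsf T}$ cost $O(B\log(a\log B))$ operations.

*The large part of $Mx$ lies near a small set.* Put $\tau=a^{0.45}/\sqrt B$. We claim that there is a subset $\mathcal N$ of the unit ball with
$$\ln|\mathcal N|=O(Ba^{-1.3}\ln a),\qquad\operatorname{dist}(s_\tau(Mx),\mathcal N)=O(a^{-0.075})\quad\text{for all }x\in\Sigma_a.\tag{6}$$

Let $\theta=a^{0.8}/\sqrt B$. Round the coordinates of $x$ independently and without bias to adjacent multiples of $\theta$, obtaining $\tilde x$. Then $\mathbb E\|\tilde x\|_1=\|x\|_1\le\sqrt{B/a}$. The error in coordinate $j$ has modulus at most $\theta$ and variance at most $\theta|x_j|$. For $z=M(\tilde x-x)$, expanding fourth moments and using (5) gives
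$$\mathbb E\|z\|_4^4\le3\theta^2\big\|G|x|\big\|^2+a^{-1.3}\theta^3\|x\|_1\le7a^{0.6}/B.$$
Here we used $\|G|x|\|^2\le\|x\|_1^2/B+1/a\le2/a$. By Markov's inequality, some outcome satisfies both
$$\|\tilde x/\theta\|_1\le3Ba^{-1.3}\qquad\text{and}\qquad\|z\|_4^4\le21a^{0.6}/B.$$

With $\ell=\lfloor3Ba^{-1.3}\rfloor\ge1$, the number of integer vectors meeting the first bound is at most $\binom{2B+\ell}{\ell}=\exp(O(Ba^{-1.3}\ln a))$. Let $\mathcal N$ consist of the corresponding vectors $s_\tau(M\tilde x)$, projected onto the unit ball.

In coordinate $i$, the vectors $s_\tau(Mx)$ and $s_\tau(M\tilde x)$ differ by at most $|z_i|$. They agree unless $|(Mx)_i|>\tau/2$ or $|z_i|>\tau/2$. The first condition holds in at most $4/\tau^2$ coordinates. Their squared distance is therefore at most
$$\frac2\tau\|z\|_4^2+\frac4{\tau^2}\|z\|_4^4=O(a^{-0.15}).$$
Projection onto the unit ball does not increase this distance, which proves (6).

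*Choosing $D$ and $D'$.* Take them independent and uniform, and write $V=D'U'D$. For fixed $f,w$ with $\|w\|\le1$, consider $\langle w,Vf\rangle$ and $\langle f,Vw\rangle$. After conditioning on one sign matrix, each is a Rademacher sum whose coefficient vector has norm at most $\|f\|_\infty$. By Hoeffding's inequality, for any family of $t$ such expressions, with probability at least $0.9$ every one of them is
$$O\big(\|f\|_\infty\sqrt{\ln 2t}\big).\tag{7}$$

Let $\mathcal X\subset\Sigma_a$ be a $1/a$-net with $\ln|\mathcal X|=O((B/a)\ln a)$. For $x\in\mathcal X$, write $Mx=f_x+h_x$ with $h_x=s_\tau(Mx)$. Then $\|f_x\|_\infty\le\tau$ and $\|h_x\|\le1$. For $x,y\in\mathcal X$,
$$\langle y,Ux\rangle=\langle My,Vf_x\rangle+\langle f_y,Vh_x\rangle+\langle h_y,Vh_x\rangle.$$
By (7), the first two terms are $O(a^{-0.05}\sqrt{\ln a})$ for all pairs. By (6), the third is within $O(a^{-0.075})$ of $\langle w,Vu\rangle$ for some $u,w\in\mathcal N$.

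Split each $u\in\mathcal N$ as $u^\flat+u^\sharp$, where $u^\sharp\in\Sigma_{a'}$ holds the coordinates of modulus greater than $\sqrt{a'/B}$. Then
$$\langle w,Vu\rangle=\langle w,Vu^\flat\rangle+\langle w^\flat,Vu^\sharp\rangle+\langle w^\sharp,Vu^\sharp\rangle.$$
By (6) and (7), the first two terms are $O(a^{-0.1}\sqrt{\ln a})$ for all pairs. The last is at most $\Gamma_{a'}(U')$ in modulus. Consequently, with positive probability,
$$\Gamma_a(U)\le a^{-0.022}+O(a^{-0.04})\le a^{-0.02}.$$

*Cost.* We try all $4^B$ pairs $(D,D')$. For each, we check the bound on at most $4^B$ submatrices by a positive-semidefiniteness test. This takes time $2^{O(B)}$.

The recursion has $O(\log\log B)$ levels. The values of $\log a$ grow geometrically and sum to $O(\log B)$. Applying $U$ therefore costs $O(B\log B+B(\log\log B)^2)=O(B\log 2B)$ operations. ∎

## 3. APPLICATIONS

### 3.1. Preserving distances

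Suppose $p\ge2$ pairs are specified among $n$ points, for example the edges of a graph. Apply the Greedy FJLT Lemma to the $p$ difference vectors. We obtain a deterministic embedding into $k=O(\varepsilon^{-2}\log p)$ dimensions that preserves all the specified distances up to $1\pm\varepsilon$, in time
$$O\big((n+p)\,d\log(k+\log d)\big).$$
For all pairs and $n\ge d$, this is $O(n^2d\log k)$. On dense input, the same reduction applied to [8] gives $O(n^2d\,\varepsilon^{-1}\log n)$.

### 3.2. Data that has not been seen

The construction also covers the oblivious Euclidean setting of [1]. Assume $n\ge d$, build $\Phi$ with $n^2$ in place of $n$, and replace the greedy signs by uniform ones. The matrices $U$ are found as before, without looking at the data.

The proof uses the greedy signs only through (2). Given all earlier choices, Markov's inequality shows that (2) fails for a given index with probability at most $e^{-2L}\le n^{-4}$. Lemma 2 is invoked $O(d)$ times, with at most $2n$ indices each time. Hence, for any fixed $X$, part 1 holds with probability $1-O(n^{-2})$, and $\Phi$ still costs $O(d\log k)$ per vector.

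## 4. BEYOND THE GREEDY FJLT

For $n\ge d$, our running time exceeds the size of a dense input by a factor $O(\log k)$. Three questions remain open here.

The first is whether the same time suffices for a deterministic embedding into $\ell_1^k$. Our halving step relies on the quadratic form of the Euclidean norm. The second is whether all pairwise distances can be preserved deterministically in time nearly linear in $nd$. The third is whether $nd$ can be replaced by the number of nonzero input entries plus the output size.
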